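\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\sv}{\mathsf{v}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\cS}{\mathcal{S}_H}
\newcommand{\cQ}{\mathcal{Q}_n}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[The exact upper tail rate in random digraphs]{The exact upper tail rate for connected subgraphs\\ of random digraphs with $n^{-1/\Delta}\ll p\ll 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

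\begin{document}

\begin{abstract}
Let $H$ be a fixed connected digraph with at least three vertices and maximum degree $\Delta$. For $n^{-1/\Delta}\ll p\ll 1$, we determine to first order the logarithm of the probability that the number of copies of $H$ in the directed Erd\H{o}s--R\'enyi graph is at least $1+\delta$ times its mean. We also solve the associated entropic variational problem. The leading constant is an explicit minimum over three real parameters, which competes with a clique term when $H$ is regular. Park had solved the variational problem up to a factor of $2$, and had related it to the tail probability when $H$ has no $2$-cycles. Our results allow $2$-cycles. We give an oriented path for which, when $\delta$ is large, the true constant lies strictly between Park's two bounds.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Upper tails in undirected random graphs}

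How unlikely is it that $G(n,p)$ contains $1+\delta$ times the expected number of copies of a fixed graph? Chatterjee and Varadhan \cite{CV} for constant $p$, and Chatterjee and Dembo \cite{CD} for slowly decaying $p$, expressed the answer as a variational problem over weighted graphs. For $p\to0$, this problem was solved by Lubetzky and Zhao \cite{LZ} for cliques, and by Bhattacharya, Ganguly, Lubetzky and Zhao \cite{BGLZ} for graphs of maximum degree $\Delta\ge2$ when $p\gg n^{-1/\Delta}$. For a connected graph, it is optimal to plant either a clique or a \emph{hub}, that is, a small set of vertices joined to all others.

The range of $p$ in which the variational problem governs the probability has grown steadily. Cook, Dembo and Pham \cite{CDP} obtained a general result that covers hypergraphs as well. Harel, Mousset and Samotij \cite{HMS} and Basak and Basu \cite{BB} treated connected regular graphs at nearly all sparse densities. For connected irregular graphs, Basak and Karmakar \cite{BK} reached $p\gg n^{-1/\Delta}$, and Cohen Antonir, Harel, Mousset and Samotij \cite{CHMS} went below this density, where the answer takes a different form.

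\subsection{The directed problem}

Our digraphs have no loops or repeated edges, but may contain both $(u,v)$ and $(v,u)$. A digraph with no such $2$-cycle is \emph{oriented}. The degree of a vertex counts edges in both directions, \emph{regular} refers to this degree, and \emph{connected} refers to the underlying graph.

Let $\bG$ be the random digraph on $[n]$ that contains each of the $n(n-1)$ possible edges independently with probability $p$. We identify digraphs on $[n]$ with their adjacency matrices, and write $\cQ$ for the set of $n\times n$ matrices with entries in $[0,1]$ and zero diagonal. For a digraph $H$ with $\sv(H)$ vertices and $\se(H)$ edges, and an $n\times n$ matrix $Q$, put
\[
t(H,Q):=n^{-\sv(H)}\sum_{\phi:\sV(H)\to[n]}\ \prod_{(u,v)\in\sE(H)}Q(\phi(u),\phi(v)),\qquad t_p(H,Q):=\frac{t(H,Q)}{p^{\se(H)}}.
\]
Let $I_p(x):=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$ and $I_p(Q):=\sum_{i\ne j}I_p(Q(i,j))$. We study
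\begin{align*}
\mathrm{UT}_{n,p}(H,\delta)&:=-\log\PP\big(t_p(H,\bG)\ge1+\delta\big),\\
\Phi_{n,p}(H,\delta)&:=\inf\{I_p(Q):Q\in\cQ,\ t_p(H,Q)\ge1+\delta\}.
\end{align*}

The closest earlier work is that of Park \cite{Park}, who introduced this problem and whose notation we follow. For connected $H$ with maximum degree $\Delta\ge2$ and $n^{-1/\Delta}\ll p\ll1$, Theorems 1.4 and 1.6 of \cite{Park} give
\begin{equation}\label{eq:park}
G(H,\delta)-o(1)\le\frac{\Phi_{n,p}(H,\delta)}{n^2p^\Delta\log(1/p)}\le F(H,\delta)+o(1)
\end{equation}
if $H$ is irregular. If $H$ is regular, each of $F$ and $G$ is replaced by its minimum with $\delta^{2/\sv(H)}$. The two constants, which we recall in Section~\ref{sec:compare}, satisfy $F\le2G$. They agree for stars, triangles and balanced digraphs, but not in general. The difficulty is that a directed hub may spend different amounts on its incoming and outgoing edges, and may spread them unevenly over its vertices.

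Park also adapted \cite{CDP} to relate $\mathrm{UT}_{n,p}$ to $\Phi_{n,p}$ when $H$ is oriented and $p\gg n^{-1/\Delta'}$, where $\Delta'\le\Delta+1$ is a parameter from \cite{CDP}. This relation fails for the $2$-cycle \cite[Example 1.2]{Park}.

\subsection{Main results}

We show that an optimal hub needs at most two kinds of vertices.

\begin{definition}\label{def:main}
Let $H$ have maximum degree $\Delta\ge2$. Let $\cS$ be the family of independent sets of $H$, including $\emptyset$, all of whose vertices have degree $\Delta$. For $R\in\cS$, let $\sN^+(R)$ and $\sN^-(R)$ be the sets of out-neighbors and of in-neighbors of vertices in $R$. With the convention $0^0=1$, define the two polynomials
\[
h_H^{\pm}(x_1,x_2,y):=\sum_{S\in\cS}\ \sum_{R\subseteq S}x_1^{|S\setminus R|}\,x_2^{|R|}\,y^{|\sN^{\pm}(R)|}.
\]
For $\delta\ge0$, set
\[
\rho(H,\delta):=\min_{\substack{x_1,x_2\ge0\\0\le y\le1}}\Big\{2x_1+(1+y)x_2:\ \max\big(h_H^+(x_1,x_2,y),h_H^-(x_1,x_2,y)\big)\ge1+\delta\Big\}
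\]
and
\[
c(H,\delta):=\begin{cases}\rho(H,\delta)&\text{if $H$ is irregular},\\ \min\{\rho(H,\delta),\delta^{2/\sv(H)}\}&\text{if $H$ is regular}.\end{cases}
\]
\end{definition}

The polynomial $h_H^-$ describes a hub of $(x_1+x_2)np^\Delta$ vertices, each of which sends edges to all other vertices. Among them, $x_1np^\Delta$ also receive edges from all other vertices, and the rest receive edges from a common set of $yn$ vertices. For $h_H^+$ the directions are reversed.

\begin{theorem}[Solution of the variational problem]\label{thm:var}
Fix $\delta>0$ and a connected digraph $H$ with at least three vertices and maximum degree $\Delta$.
\begin{enumerate}[(a)]
\item If $n^{-1/\Delta}\ll p\ll1$, then $\Phi_{n,p}(H,\delta)=(c(H,\delta)+o(1))\,n^2p^\Delta\log(1/p)$.
\item If $H$ is regular and $n^{-2/\Delta}\ll p\ll n^{-1/\Delta}$, the same holds with $\delta^{2/\sv(H)}$ in place of $c(H,\delta)$.
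\end{enumerate}
\end{theorem}

\begin{theorem}[Upper tail]\label{thm:tail}
Fix $\delta>0$ and a connected digraph $H$ with at least three vertices and maximum degree $\Delta$. If $n^{-1/\Delta}\ll p\ll1$, then
\[
\mathrm{UT}_{n,p}(H,\delta)=(c(H,\delta)+o(1))\,n^2p^\Delta\log(1/p).
\]
The same formula holds for $-\log\PP(X_H\ge(1+\delta)\EE X_H)$, where $X_H$ is the number of copies of $H$ in $\bG$.
\end{theorem}

Besides identifying the constant, Theorem~\ref{thm:tail} replaces $\Delta'$ by $\Delta$ and does not require $H$ to be oriented. The only connected digraphs with an edge that it omits are the single edge and the $2$-cycle, whose numbers of copies are binomial. We make no claim about the probability when $p=O(n^{-1/\Delta})$.

Neither side of \eqref{eq:park} is the right answer in general.

\begin{proposition}\label{prop:gap}
There is an oriented path $H$ on $21$ vertices such that $G(H,\delta)<c(H,\delta)<F(H,\delta)$ for all sufficiently large $\delta$.
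\end{proposition}

Section~\ref{sec:prelim} collects counting estimates. Section~\ref{sec:hub} contains the main new step, which reduces an arbitrary directed hub to one with three parameters. Theorems~\ref{thm:var} and~\ref{thm:tail} are proved in Sections~\ref{sec:var} and~\ref{sec:tail}, and Proposition~\ref{prop:gap} in Section~\ref{sec:compare}.

Sections~\ref{sec:prelim}, \ref{sec:var} and~\ref{sec:tail} adapt known methods. The expansion over subgraphs and the adaptive choice of a degree threshold come from \cite{LZ,BGLZ}. The conditional moment argument, and the removal of edges whose endpoints have small degrees, come from \cite{HMS}, which builds on \cite{JOR}; see also \cite{BK}. We prove the directed versions in full.

\section{Preliminaries}\label{sec:prelim}

From now on, $H$ is connected, has at least three vertices, and has maximum degree $\Delta$. We abbreviate
\[
\sv:=\sv(H),\qquad\se:=\se(H),\qquad q:=p^\Delta,\qquad L:=\log(1/p).
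\]
The letters $C$ and $\gamma$ denote positive constants that depend only on $H$. Let $k_{uv}\in\{1,2\}$ be the number of edges between adjacent vertices $u$ and $v$. One of these two vertices has a further neighbor, so
\begin{equation}\label{eq:mult}
k_{uv}<\Delta.
\end{equation}
For $S\in\cS$, let $\sN(S):=\sN^+(S)\cup\sN^-(S)$, and let $F_S$ be the subgraph formed by the $\Delta|S|$ edges that meet $S$.

\begin{lemma}\label{lem:c}
The function $c(H,\cdot)$ is nondecreasing and subadditive. It is positive and continuous on $(0,\infty)$.
\end{lemma}

\begin{proof}
Monotonicity and positivity are clear. For $0<\theta\le1$, dividing $x_1$ and $x_2$ by $\theta$ multiplies $h_H^\pm-1$ by at least $1/\theta$. Also $(\theta\delta)^{2/\sv}\ge\theta\delta^{2/\sv}$. Hence $c(H,\theta\delta)\ge\theta c(H,\delta)$, which gives subadditivity and, with monotonicity, continuity.
\end{proof}

For $U\in\cQ$, define
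\[
\|U\|:=n^{-2}\sum_{i,j}U(i,j),\qquad d(i):=n^{-1}\sum_j\big(U(i,j)+U(j,i)\big).
\]
The average of $d$ is $2\|U\|$. Let $p+U$ be the matrix with entries $p+U(i,j)$, including on the diagonal. Then
\begin{equation}\label{eq:expand}
t_p(H,p+U)=\sum_Ft_p(F,U),
\end{equation}
where $F$ runs over the subsets of $\sE(H)$, viewed as subgraphs without isolated vertices. The empty set contributes $1$, and each term factors over the components of $F$.

\begin{lemma}[Finner \cite{Finner}]
Let $f_1,\dots,f_m$ be nonnegative measurable functions on a finite product of probability spaces, where $f_i$ depends only on the coordinates in $A_i$. If $w_i>0$ and $\sum_{i:j\in A_i}w_i\le1$ for every coordinate $j$, then $\int\prod_if_i\le\prod_i\big(\int f_i^{1/w_i}\big)^{w_i}$.
\end{lemma}

A \emph{fractional matching} gives the edges nonnegative weights that sum to at most $1$ at each vertex. If $F\subseteq H$ has one of total weight $\nu$, then Finner's inequality gives $t(F,U)\le\|U\|^\nu$. In particular, the constant weights $1/\Delta$ give
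\begin{equation}\label{eq:finner}
t_p(F,U)\le(\|U\|/q)^{\se(F)/\Delta}.
\end{equation}
For the rest of this section, assume that $\|U\|\le\lambda q$ with $\lambda\ge1$. If $0\le U'\le U$, we can replace $U$ by $U'$ on one edge at a time and use the same weights. This gives
\begin{equation}\label{eq:delete}
t_p(H,p+U)-t_p(H,p+U')\le C\lambda^C\big(\|(U-U')^\Delta\|/q\big)^{1/\Delta},
\end{equation}
where the power of the matrix is taken entrywise.

\begin{lemma}\label{lem:types}
Every connected $F\subseteq H$ with at least one edge is of one of the following types.
\begin{enumerate}[(a)]
\item $t_p(F,U)\le\lambda^Cp^\gamma$ for all $U$ as above.
\item $F=H$, and $H$ is regular.
\item $F=F_S$ for some $S\in\cS$ with the following property. For each $s_0\in S$ and $\epsilon>0$, the maps $\phi$ with $d(\phi(s_0))\le\epsilon$ contribute at most $2\epsilon\lambda^{|S|}$ to $t_p(F,U)$.
\end{enumerate}
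\end{lemma}

\begin{proof}
If $F$ has a fractional matching of weight greater than $\se(F)/\Delta$, then (a) holds. If $F$ is $\Delta$-regular, then (b) holds because $H$ is connected. Suppose that neither is the case. The constant weights $1/\Delta$ then form a maximum fractional matching. By complementary slackness, there are numbers $r_u\ge0$ such that $r_u+r_v=1$ on every edge of $F$, and $r_u=0$ whenever $u$ has degree less than $\Delta$ in $F$. Such a vertex exists and $F$ is connected, so every $r_u$ is $0$ or $1$. It follows that $S:=\{u:r_u=1\}$ belongs to $\cS$ and that $F=F_S$.

Every nonempty $R\subseteq S$ satisfies $|\sN(R)|>|R|$, since otherwise $F_R$ would be a $\Delta$-regular subgraph of $F$, and hence all of $F$. By Hall's theorem, we can choose two neighbors for $s_0$ and one for each other vertex of $S$, all distinct. Keep one edge for each choice, and bound the other factors by $1$. The contribution in (c) is then at most
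\[
q^{-|S|}\,\|U\|^{|S|-1}\cdot\frac1n\sum_{i:\,d(i)\le\epsilon}d(i)^2\le2\epsilon\lambda^{|S|}.\qedhere
\]
\end{proof}

For $0<\epsilon<1$, define
\[
\Gamma_\epsilon(U):=\{(i,j):\ d(i)>\epsilon\ \text{ or }\ d(j)>\epsilon\ \text{ or }\ d(i)d(j)>\epsilon q\}.
\]
Let $U_\epsilon$ agree with $U$ on the pairs $(i,j)\in\Gamma_\epsilon(U)$ with $U(i,j)>\epsilon$, and vanish elsewhere.

\begin{lemma}\label{lem:prune}
We have $t_p(H,p+U)-t_p(H,p+U_\epsilon)\le C\lambda^C(\epsilon^{1/\Delta}+p^\gamma)$. In particular, there is $C_0=C_0(H)$ such that this difference is $o(1)$ when $p\to0$, $\lambda=O(L)$ and $\epsilon=L^{-C_0}$.
\end{lemma}

\begin{proof}
The entries of size at most $\epsilon$ are covered by \eqref{eq:delete}, because they satisfy $U(i,j)^\Delta\le\epsilon U(i,j)$. By \eqref{eq:expand} and \eqref{eq:finner}, it remains to bound the contribution to $t_p(F,U)$, for connected $F$, of the maps that send a given edge $(u,v)$ to a pair $(i,j)\notin\Gamma_\epsilon(U)$. For types (a) and (c), Lemma~\ref{lem:types} does this.

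For type (b), let $k:=k_{uv}$. There are $\Delta-k$ edges that meet $u$ but not $v$, as many that meet $v$ but not $u$, and $\se-2\Delta+k$ that meet neither. Fix $i$ and $j$, and apply Finner's inequality with weights $1/\Delta$ in the remaining variables. The average of the product over these edges is at most
\[
\big(d(i)d(j)\big)^{(\Delta-k)/\Delta}\,\|U\|^{(\se-2\Delta+k)/\Delta}\le\epsilon^{1/\Delta}(\lambda q)^{\se/\Delta-1},
\]
where we used $d(i)d(j)\le\epsilon q$ and \eqref{eq:mult}. Multiplying by $U(i,j)$, averaging over $i$ and $j$, and dividing by $p^{\se}$ gives at most $\epsilon^{1/\Delta}\lambda^{\se/\Delta}$.
\end{proof}

\section{Optimal directed hubs}\label{sec:hub}

In this section, a \emph{hub} is a pair of functions $W^+,W^-:(0,\infty)\times(0,1]\to[0,1]$, each a finite linear combination of indicators of bounded rectangles. The first coordinate represents a vertex of the hub and the second an ordinary vertex. The function $W^+$ records the edges that leave the hub, and $W^-$ those that enter it. The \emph{cost} of the hub is $\int(W^++W^-)$. For $S\in\cS$, put
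\[
J_S:=\int\prod_{\substack{(s,t)\in\sE(H)\\ s\in S}}W^+(x_s,z_t)\prod_{\substack{(t,s)\in\sE(H)\\ s\in S}}W^-(x_s,z_t)\ \prod_{s\in S}dx_s\prod_{t\in\sN(S)}dz_t,
\]
with $J_\emptyset=1$. Let $J:=\sum_{S\in\cS}J_S$.

\begin{theorem}\label{thm:hub}
Every hub has cost at least $\rho(H,J-1)$.
\end{theorem}

We say that one hub \emph{dominates} another if its cost is no larger and its value of $J$ is no smaller. We prove Theorem~\ref{thm:hub} by passing to a dominating hub three times.

\subsection{Rearrangement}

A \emph{profile} is a pair $(a,b)$ of nonincreasing, left-continuous step functions $(0,\infty)\to[0,1]$ of bounded support. We identify it with the hub $W^+=\one\{z\le a(x)\}$, $W^-=\one\{z\le b(x)\}$. The first reduction is a familiar compression; compare \cite{AK,BP}.

\begin{lemma}\label{lem:rearrange}
Every hub is dominated by a profile.
\end{lemma}

\begin{proof}
The integral of a product of $[0,1]$-valued functions of one variable is at most the smallest of their integrals. Equality holds if they are indicators of initial intervals. Replace each section $W^\pm(x,\cdot)$ by the indicator of the initial interval with the same integral. For fixed $(x_s)$, the integral defining $J_S$ factors over $t$, so $J_S$ does not decrease. Now do the same with each section $W^\pm(\cdot,z)$. The result is a profile of the same cost.
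\end{proof}

\subsection{Making one direction complete}

The next lemma is the heart of the argument. We make the low part of a profile narrower and taller, at rates that depend on $\Delta$. Each vertex of $S$ divides its loss among its $\Delta$ edges, and we check that each vertex of $\sN(S)$ gains at least what it is charged. This local accounting is in the spirit of the occupancy method \cite{DJPR}.

\begin{lemma}\label{lem:complete}
Every profile is dominated by a profile $(a,b)$ that is supported on an interval $(0,N]$, $N\ge0$, on which $a\equiv1$ or $b\equiv1$.
\end{lemma}

\begin{proof}
Describe the given profile by breakpoints $0=\xi_0\le\dots\le\xi_m\le\Lambda$ and by the values of $a$ and $b$ on the \emph{columns} $(\xi_{i-1},\xi_i]$, with $a=b=0$ beyond $\xi_m$. Consider all profiles that have such a description with the same $m$ and $\Lambda$, and that cost no more than the given one. Their parameters form a compact set on which $J$ is continuous. Among the maximizers of $J$, choose $(a,b)$ of least cost.

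Let $(0,N]$ be the set where $\max(a,b)>0$. We may assume that $N>0$. Put $y:=\max(a(N),b(N))$. If $y=1$, we are done by monotonicity. We assume $y<1$ and derive a contradiction.

Write $\{a>y\}=(0,\alpha]$ and $\{b>y\}=(0,\beta]$. Reversing all edges of $H$ exchanges the roles of $a$ and $b$, so we may assume that $0\le\beta\le\alpha<N$. Then $\max(a,b)=y$ on $(\alpha,N]$.

\medskip\noindent\emph{Step 1: the perturbation.}
Put $u:=\alpha/N$, $\sigma:=\alpha u^{\Delta-1}$, and
\[
\theta:=\begin{cases}1&\text{if }\beta\ge\sigma,\\ \dfrac{\alpha-\sigma}{\alpha-\beta}&\text{if }\beta<\sigma,\end{cases}
\qquad\quad
\psi(x):=\begin{cases}0&\text{if }x\le\alpha,\\ 1-\max\{(\alpha/x)^\Delta,\ \beta/x\}&\text{if }x>\alpha.\end{cases}
\]
For $x\ge\alpha$, write $x\psi(x)=x-\alpha+\kappa(x)$. The function $\kappa$ is continuous and nondecreasing, and
\[
\kappa(\alpha)=0,\qquad\kappa(N)=\alpha-\max(\sigma,\beta)=\theta(\alpha-\beta).
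\]
Let $\chi_a:=\one_{(\alpha,N]}$ and $\chi:=\theta\one_{(\beta,\alpha]}+\one_{(\alpha,N]}$. Obtain $\chi_b$ by averaging $\chi$ over each maximal subinterval of $(0,N]$ on which $b$ is constant. Then $\chi_b$ is nondecreasing, vanishes on $(0,\beta]$, and lies in $[\theta,1]$ on $(\beta,N]$. Moreover,
\begin{equation}\label{eq:average}
\int b\chi_b=\int b\chi,\qquad\text{and}\qquad\int_0^M\chi_b\ge\int_0^M\chi\quad\text{for }0\le M\le N,
\end{equation}
where the inequality holds because $\chi$ is nondecreasing.

Discard the empty columns and those beyond $N$. For small $\tau\ge0$, multiply the value of $a$ on each column by $1+\tau\chi_a$ and that of $b$ by $1+\tau\chi_b$. Then move each breakpoint $\xi$ to $\xi(1-\tau\psi(\xi))$. Only values that are at most $y<1$ change. Equal values of $a$ remain equal, and so do equal values of $b$. Hence the result is a profile with at most $m$ columns, supported in $(0,\Lambda]$. The derivative of its cost at $\tau=0$ is
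\begin{equation}\label{eq:cost}
\begin{aligned}
\int(a\chi_a+b\chi)\,dx-\int_\alpha^N(a+b)\,(dx+d\kappa)&=\theta\int_\beta^\alpha b\,dx-\int_\alpha^N(a+b)\,d\kappa\\
&\le y\theta(\alpha-\beta)-y\kappa(N)=0.
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 2: the derivative of $J_S$.}
Terms with $J_S=0$ cannot decrease, so fix a nonempty $S\in\cS$ with $J_S>0$. The integrand of $J_S$ is the indicator of a set $\Omega_S$. Let $(\boldsymbol x,\boldsymbol z)$ be a uniformly random point of $\Omega_S$.

For $s\in S$, give an edge $(s,t)$ the \emph{height} $a(x_s)$ and the \emph{rate} $\chi_a(x_s)$. Give an edge $(t,s)$ the height $b(x_s)$ and the rate $\chi_b(x_s)$. For $t\in\sN(S)$, let $Z_t$ be the least height of an edge of $F_S$ at $t$, and let $V_t$ be the least rate among the edges at $t$ of that height. Given $\boldsymbol z$, the variables $x_s$ are independent, and $x_s$ is uniform on an interval $(0,M_s]$ whose endpoint $M_s=M_s(\boldsymbol z)$ is a breakpoint. Integrating in the two possible orders gives
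\[
J_S=\int\prod_tZ_t\,d\boldsymbol x=\int\prod_sM_s\,d\boldsymbol z.
\]
Changing only the values of $a$ and $b$ multiplies $Z_t$ by $1+\tau V_t$. Moving only the breakpoints multiplies $M_s$ by $1-\tau\psi(M_s)$. If the two operations are given separate small parameters, $J_S$ is a polynomial in these parameters, so the two first-order effects add. Every $s\in S$ has degree $\Delta$, and therefore the right derivative at $\tau=0$ is
\begin{equation}\label{eq:derivative}
J_S'=J_S\sum_{t\in\sN(S)}\EE[V_t-\Psi_t],\qquad\text{where}\quad\Psi_t:=\sum_{s\in S,\ s\sim t}\frac{k_{st}}\Delta\,\psi(M_s).
\end{equation}

\medskip\noindent\emph{Step 3: the local inequality.}
Fix $t$ and $\boldsymbol z$. In this step, $s$ ranges over the neighbors of $t$ in $S$, and $k_s:=k_{st}$. Thus $\sum_sk_s\le\Delta$. We claim that
\begin{equation}\label{eq:local}
\EE[V_t\mid\boldsymbol z]\ge\Psi_t,\quad\text{with strict inequality if $\textstyle\sum_sk_s<\Delta$ and some $M_s>\alpha$.}
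\end{equation}
For numbers $\pi_s\in[0,1]$, apply the weighted AM--GM inequality to the numbers $\pi_s^{\Delta/k_s}$ with weights $k_s/\Delta$, placing the remaining weight on $1$. This gives
\begin{equation}\label{eq:amgm}
\sum_s\frac{k_s}\Delta\big(1-\pi_s^{\Delta/k_s}\big)\le1-\prod_s\pi_s,
\end{equation}
with strict inequality if $\sum_sk_s<\Delta$ and some $\pi_s<1$. Call $s$ a \emph{receiver} if $(t,s)\in\sE(H)$. Any other neighbor $s$ is joined to $t$ only by $(s,t)$, so it has $k_s=1$.

\smallskip\noindent\emph{Case 1: $\beta\ge\sigma$.}
An edge now has rate $1$ if its height is at most $y$, and rate $0$ otherwise. Hence $\EE[V_t\mid\boldsymbol z]=1-\prod_s\pi_s$, where $\pi_s=\min(1,\beta/M_s)$ for receivers and $\pi_s=\min(1,\alpha/M_s)$ for the other neighbors. The definition of $\psi$ gives $\psi(M_s)\le1-\pi_s$ for receivers and $\psi(M_s)\le1-\pi_s^\Delta$ for the others. In both cases $\psi(M_s)\le1-\pi_s^{\Delta/k_s}$, so \eqref{eq:local} follows from \eqref{eq:amgm}.

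\smallskip\noindent\emph{Case 2: $\beta<\sigma$.}
Put $u_s:=\min(1,\alpha/M_s)\in[u,1]$. For $\alpha<x\le N$ we have $x(\alpha/x)^\Delta\ge\sigma>\beta$, so $\psi(M_s)=1-u_s^\Delta$. By \eqref{eq:amgm} with $\pi_s=u_s^{k_s}$, it suffices to show that
\begin{equation}\label{eq:target}
\EE[V_t\mid\boldsymbol z]\ge1-\prod_su_s^{k_s}.
\end{equation}

Suppose first that some receiver $r$ has $M_r\ge\alpha$. Then $V_t\ge\chi_b(x_r)$. This is trivial if $x_r\le\beta$. If $x_r>\beta$, consider any edge of height $Z_t\le b(x_r)\le y$. If it has the form $(s,t)$, its rate is $1$. If it has the form $(t,s)$, then $b(x_s)\le b(x_r)$, and hence $\chi_b(x_s)\ge\chi_b(x_r)$. Now \eqref{eq:average} yields
\[
\EE[V_t\mid\boldsymbol z]\ge\frac1{M_r}\int_0^{M_r}\chi=1-\frac\sigma{M_r}=1-u_ru^{\Delta-1}\ge1-\prod_su_s^{k_s}.
\]

Suppose next that every receiver has $M_s<\alpha$, and so $u_s=1$. Condition further on the values $x_s$ of the receivers. If one of these exceeds $\beta$, then $Z_t\le y$. At most $\Delta-1$ neighbors are then not receivers, so
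\[
V_t\ge\theta\ge1-\frac\sigma\alpha=1-u^{\Delta-1}\ge1-\prod_su_s^{k_s}.
\]
If none exceeds $\beta$, or if there are no receivers, then all edges $(t,s)$ have height greater than $y$. In that case $V_t=1$ as soon as some other neighbor has $x_s>\alpha$, which happens with probability $1-\prod_su_s^{k_s}$. This proves \eqref{eq:target}, and with it \eqref{eq:local}.

\medskip\noindent\emph{Step 4: conclusion.}
By \eqref{eq:derivative} and \eqref{eq:local}, $J_S'\ge0$ for every $S$. Setting $a$ and $b$ to zero beyond $\alpha$ lowers the cost, so it lowers $J$ by our choice of $(a,b)$. Thus, for some $S\in\cS$ and $s\in S$, we have $x_s>\alpha$ on a subset of $\Omega_S$ of positive measure. By projection, the same holds in $\Omega_{\{s\}}$, where therefore $M_s>\alpha$ with positive probability. By \eqref{eq:mult}, the strict form of \eqref{eq:local} applies to the set $\{s\}$. Hence $J'>0$.

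By \eqref{eq:cost}, the perturbation raises the cost by at most $O(\tau^2)$. Multiplying all breakpoints by a factor $1-O(\tau^2)$ removes any excess and changes $J$ by $O(\tau^2)$. For small $\tau>0$, this contradicts the maximality of $J$.
\end{proof}

\subsection{Two steps in the other direction}

Only one staircase remains to be optimized. The shape we obtain resembles the threshold graphs that Day and Sarkar \cite{DS} used in an undirected extremal problem.

Let $0<\xi_1<\dots<\xi_k$ and $\eta_1>\dots>\eta_k>0$. The \emph{staircase} with \emph{corners} $(\xi_i,\eta_i)$ is $D:=\bigcup_i(0,\xi_i]\times(0,\eta_i]$. For a bipartite graph $B$ with parts $S,T$ and no isolated vertices, let $\operatorname{vol}(B,D)$ be the volume of the set of points $(\boldsymbol x,\boldsymbol z)\in(0,\infty)^S\times(0,\infty)^T$ such that $(x_s,z_t)\in D$ for every edge $st$. The empty graph has volume $1$. Given an index $j$, put
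\[
r_i:=\xi_i(\eta_i-\eta_{i+1})\quad\text{for }i<j,\qquad r_i:=(\xi_i-\xi_{i-1})\eta_i\quad\text{for }i>j.
\]
The area of $D$ is then $\xi_j\eta_j+\sum_{i\ne j}r_i$.

\begin{lemma}\label{lem:positive}
For fixed $B$, $k$ and $j$, the quantity $\operatorname{vol}(B,D)$ can be written as a polynomial with nonnegative coefficients in the $\xi_i$, the $\eta_i$ and the $r_i$.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$, the volume is $\xi_1^{|S|}\eta_1^{|T|}$. For $k\ge2$, we may assume that $j<k$, by exchanging the two axes if necessary. Let $D'$ be the staircase formed by the first $k-1$ corners.

Examine the vertices of $S$ in a fixed order, starting with all of $T$ unmarked. If every neighbor of $s$ is already marked, skip $s$. Otherwise ask whether $x_s>\xi_{k-1}$, and if so, mark all neighbors of $s$. An outcome of this procedure is a partition $S=S_{\rm yes}\cup S_{\rm no}\cup S_{\rm skip}$, together with the final marked set $T_0$. Each positive answer marks a new vertex, so $|T_0|\ge|S_{\rm yes}|$.

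The points counted by $\operatorname{vol}(B,D)$ that have a given outcome are exactly those for which:
\begin{itemize}
\item $\xi_{k-1}<x_s\le\xi_k$ on $S_{\rm yes}$, $x_s\le\xi_{k-1}$ on $S_{\rm no}$, and $x_s\le\xi_k$ on $S_{\rm skip}$;
\item $z_t\le\eta_k$ on $T_0$;
\item $(x_s,z_t)\in D'$ for every edge between $S_{\rm no}$ and $T\setminus T_0$.
\end{itemize}
Let $B'$ be the graph formed by the edges in the last condition. It covers $T\setminus T_0$, because the neighbors of an unmarked vertex all lie in $S_{\rm no}$. If $B'$ misses $l$ vertices of $S_{\rm no}$, the outcome has volume
\[
r_k^{|S_{\rm yes}|}\,\eta_k^{|T_0|-|S_{\rm yes}|}\,\xi_k^{|S_{\rm skip}|}\,\xi_{k-1}^{\,l}\operatorname{vol}(B',D').
\]
Sum over the outcomes and apply the induction hypothesis.
\end{proof}

\begin{lemma}\label{lem:two}
Let $(a,b)$ be a profile supported on $(0,N]$ with $a=\one_{(0,N]}$. Then it is dominated by $(a,\ \one_{(0,x_1]}+y\one_{(x_1,N]})$ for some $x_1\in[0,N]$ and $y\in[0,1]$.
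\end{lemma}

\begin{proof}
We may assume that $b\not\equiv0$. Let $D\subseteq(0,N]\times(0,1]$ be the staircase under $b$. Each $J_S$ is a power of $N$ times $\operatorname{vol}(B_S,D)$, where $B_S$ is formed by the edges that enter $S$.

Call a corner \emph{interior} if $\xi_j<N$ and $\eta_j<1$. If there is no interior corner, $b$ already has the required form. Otherwise fix one, and set
\[
\xi_j(\tau):=\xi_je^\tau,\quad\eta_j(\tau):=\eta_je^{-\tau},\quad\xi_{j-1}(\tau):=\frac{r_{j-1}}{\eta_{j-1}-\eta_j(\tau)},\quad\eta_{j+1}(\tau):=\frac{r_{j+1}}{\xi_{j+1}-\xi_j(\tau)}.
\]
The third formula is omitted if $j=1$, and the fourth if $j=k$. All other coordinates stay fixed. Let $I$ be the largest open interval containing $0$ on which the coordinates are positive and strictly ordered and corner $j$ is interior. This interval is bounded. On it the two denominators are at least $r_{j-1}/N$ and $r_{j+1}$, so the coordinates extend continuously, with positive values, to its endpoints.

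Along this path, $\xi_j\eta_j$ and all the $r_i$ are constant, and hence so is the cost. Expanding the fractions as geometric series shows that each coordinate is a sum of exponentials in $\tau$ with nonnegative coefficients. By Lemma~\ref{lem:positive}, the same is true of $J$. Thus $J$ is convex on $I$, and at one of the endpoints it is at least its value at $0$.

At that endpoint, either two consecutive $\xi_i$ or two consecutive $\eta_i$ coincide, so that the number of corners drops, or corner $j$ is no longer interior. In the latter case no other corner has become interior, since a coordinate with $\xi_i=N$ or $\eta_i=1$ is never moved. Repeating the step finitely many times therefore removes all interior corners.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
By Lemmas~\ref{lem:rearrange}, \ref{lem:complete} and~\ref{lem:two}, any hub is dominated by a profile
\[
a=\one_{(0,x_1+x_2]},\qquad b=\one_{(0,x_1]}+y\one_{(x_1,x_1+x_2]},
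\]
or by such a profile with $a$ and $b$ exchanged. Its cost is $2x_1+(1+y)x_2$. Splitting $J_S$ according to the set $R=\{s\in S:x_s>x_1\}$ shows that its value of $J$ is $h_H^-(x_1,x_2,y)$ in the first case and $h_H^+(x_1,x_2,y)$ in the second. The theorem follows from the definition of $\rho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:var}}\label{sec:var}

To treat both parts at once, let $c_*(\delta):=c(H,\delta)$ in the setting of part (a), and $c_*(\delta):=\delta^{2/\sv}$ in the setting of part (b). Throughout this section we assume that one of these settings holds.

\subsection{Planting a hub or a clique}

For a digraph $K$ on $[n]$, let $Q_K\in\cQ$ equal $1$ on the edges of $K$ and $p$ on all other off-diagonal pairs.

\begin{lemma}\label{lem:plant}
For every fixed $\delta>0$, there is $K$ with $\se(K)\le(c_*(\delta)+o(1))n^2q$ such that the injective maps contribute at least $1+\delta-o(1)$ to $t_p(H,Q_K)$.
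\end{lemma}

\begin{proof}
Suppose that $nq\to\infty$, and let $(x_1,x_2,y)$ attain $\rho(H,\delta)$. By symmetry, assume that $h_H^-(x_1,x_2,y)\ge1+\delta$. Choose disjoint sets $A_1,A_2,B\subseteq[n]$ with $|A_i|=\lfloor x_inq\rfloor$ and $|B|=(y+o(1))n$. Put $A:=A_1\cup A_2$. Let $K$ consist of all edges from $A$ to $[n]\setminus A$, from $[n]\setminus A$ to $A_1$, and from $B$ to $A_2$. Then $\se(K)=(\rho(H,\delta)+o(1))n^2q$.

For $R\subseteq S\in\cS$, consider the injective maps with $\phi^{-1}(A_1)=S\setminus R$, $\phi^{-1}(A_2)=R$ and $\phi(\sN^-(R))\subseteq B$. Their number is
\[
\big(x_1^{|S\setminus R|}x_2^{|R|}y^{|\sN^-(R)|}+o(1)\big)q^{|S|}n^{\sv},
\]
and each has weight $p^{\se-\Delta|S|}$. These families of maps are disjoint, so together they contribute $h_H^-(x_1,x_2,y)+o(1)$.

If $H$ is regular, we may instead let $K$ consist of all edges inside a set $A$ of $\lceil\delta^{1/\sv}n\sqrt q\rceil$ vertices. In both settings $|A|\to\infty$ and $\se(K)=(\delta^{2/\sv}+o(1))n^2q$. Since $q^{\sv/2}=p^{\se}$, the injective maps into $A$ contribute $\delta+o(1)$. Those that avoid $A$ contribute $1-o(1)$.
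\end{proof}

\subsection{Separating the hub from the clique}

\begin{proposition}\label{prop:mass}
Fix $\delta>0$. If $U=U_n\in\cQ$ satisfies $t_p(H,p+U)\ge1+\delta-o(1)$, then $\|U\|\ge(c_*(\delta)-o(1))q$.
\end{proposition}

\begin{proof}
By passing to a subsequence, we may assume that $\|U\|\le\lambda q$ for a constant $\lambda\ge1$. Fix $\epsilon\in(0,1)$. All degrees $d(i)$ below are those of $U$, and implicit constants depend only on $H$ and $\lambda$.

The intervals $(\epsilon^{2r+2},\epsilon^{2r}]$ for $1\le r\le\lceil1/\epsilon\rceil$ are disjoint. Hence, for $\omega=\epsilon^{2r}$ with some such $r$, the set $A':=\{i:\epsilon^2\omega<d(i)\le\omega\}$ satisfies $n^{-1}\sum_{i\in A'}d(i)\le2\lambda\epsilon q$. Note that $\omega\le\epsilon$, and that $\omega$ is bounded below in terms of $\epsilon$. For large $n$, the remaining vertices are partitioned into
\[
A:=\{d>\omega\},\qquad B:=\{q/(\epsilon\omega)<d\le\epsilon^2\omega\},\qquad B':=\{d\le q/(\epsilon\omega)\}.
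\]
Markov's inequality gives $|A|\le2\lambda qn/\omega$ and $|A\cup B|\le2\lambda\epsilon\omega n$.

Starting from $U_\epsilon$, delete all entries that meet $A'$, and all entries between $A$ and $A\cup B$ in either direction. This lowers $\|\cdot\|$ by at most $(2\lambda+8\lambda^2)\epsilon q$. A surviving entry $(i,j)$ with $i,j\in B\cup B'$ has $d(i),d(j)\le\epsilon^2\omega$. It lies in $\Gamma_\epsilon(U)$, so $d(i)d(j)>\epsilon q$, which forces $i,j\in B$. The surviving matrix is therefore $U^1+U^2$, where $U^1$ is supported on pairs between $A$ and $B'$, and $U^2$ on pairs inside $B$. By Lemma~\ref{lem:prune} and \eqref{eq:delete},
\begin{equation}\label{eq:survive}
t_p(H,p+U^1+U^2)\ge1+\delta-O(\epsilon^{1/\Delta})-o(1).
\end{equation}

Represent the vertices $i\in A$ by disjoint intervals of length $1/(nq)$ in $(0,\infty)$, and the vertices $j\in[n]$ by disjoint intervals of length $1/n$ in $(0,1]$. On the corresponding rectangles, put $W^+:=U^1(i,j)$ and $W^-:=U^1(j,i)$. This hub has cost $\|U^1\|/q$. Moreover, $J_S$ is the contribution to $t_p(F_S,U^1+U^2)$ of the maps that send $S$ into $A$.

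Now expand the left side of \eqref{eq:survive} by \eqref{eq:expand}, and apply Lemma~\ref{lem:types} to each subgraph $F$.
\begin{itemize}
\item If $F$ has a component of type (a), its term is $o(1)$.
\item If all components have type (c), let $S$ be the union of their associated sets. Then $S\in\cS$ and $F=F_S$. Vertices outside $A$ have $d\le\epsilon$, so the term is $J_S+O(\epsilon)$.
\item If $F=H$ is regular, its term is $t_p(H,U^1)+t_p(H,U^2)$, because $H$ is connected and the two matrices live on disjoint vertex sets. Any map counted by the first summand has $S:=\phi^{-1}(A)\in\cS$ and $F_S=H$. That summand therefore equals $\sum_{S:F_S=H}J_S$. By \eqref{eq:finner}, the second is at most $(\|U^2\|/q)^{\sv/2}$.
\end{itemize}
Put $\delta_1:=J-1$. Put $\delta_2:=(\|U^2\|/q)^{\sv/2}$ if $H$ is regular, and $\delta_2:=0$ otherwise. We have shown that
\[
\delta_1+\delta_2\ge\delta-O(\epsilon^{1/\Delta})-o(1).
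\]
By Theorem~\ref{thm:hub} and Lemma~\ref{lem:c},
\[
\|U\|/q\ge\|U^1\|/q+\|U^2\|/q\ge c(H,\delta_1)+c(H,\delta_2)\ge c(H,\delta_1+\delta_2).
\]
In the setting of part (b), we have $d(i)\le n\|U\|\to0$ uniformly in $i$. Then $A$ is eventually empty, so $\delta_1=0$ and $\|U\|/q\ge(\delta_1+\delta_2)^{2/\sv}$. In either setting, let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

\subsection{From mass to entropy}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
We have $I_p(Q_K)=\se(K)L$. Apply Lemma~\ref{lem:plant} with a parameter slightly larger than $\delta$. By the continuity of $c_*$, this gives $\Phi_{n,p}(H,\delta)\le(c_*(\delta)+o(1))n^2qL$.

For the lower bound, take $Q\in\cQ$ with $t_p(H,Q)\ge1+\delta$ and $I_p(Q)=O(n^2qL)$. Fix a small $\eta>0$. Let $U$ agree with $Q$ on the entries greater than $(1+\eta)p$, and vanish elsewhere. Then $Q\le(1+\eta)(p+U)$, so
\[
t_p(H,p+U)\ge(1+\delta)(1+\eta)^{-\se}=:1+\delta'>1.
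\]
The elementary bound $I_p(x)\ge x\log(x/p)-x+p$ shows that $I_p(x)/x$ is bounded below by a positive function of $\eta$ for $x\ge(1+\eta)p$. Hence $\|U\|=O(Lq)$. With $\epsilon:=L^{-C_0}$, Lemma~\ref{lem:prune} gives $t_p(H,p+U_\epsilon)\ge1+\delta'-o(1)$.

Every nonzero entry $x$ of $U_\epsilon$ is an entry of $Q$ greater than $\epsilon$, so it satisfies $I_p(x)\ge x(L-C_0\log L-1)$. By Proposition~\ref{prop:mass},
\[
I_p(Q)\ge(1-o(1))\,n^2\|U_\epsilon\|L\ge(c_*(\delta')-o(1))\,n^2qL.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:tail}}\label{sec:tail}

In this section, $nq\to\infty$ and $p\to0$. Let $X:=t_p(H,\bG)$, and let $Y\le X$ be the part of $X$ that comes from injective maps. The following estimate controls the non-injective maps with a relative error.

\begin{lemma}\label{lem:conditional}
Uniformly over all digraphs $K$ on $[n]$, we have $\EE[X\mid K\subseteq\bG]\le(1+o(1))\,t_p(H,p+K)$.
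\end{lemma}

\begin{proof}
Group the maps $\phi$ by the partition of $\sV(H)$ into their fibers. For a given partition, let $R$ contain one vertex from each part. The restriction of $\phi$ to $R$ is injective and determines $\phi$. It sends the edges of $H[R]$ to distinct ordered pairs $(i,j)$. Given $K\subseteq\bG$, these pairs are present independently, with probabilities at most $p+K(i,j)$. The partition therefore contributes at most
\[
n^{|R|-\sv}\,p^{\se(H[R])-\se}\,t_p(H[R],p+K)\le(nq)^{|R|-\sv}\,t_p(H,p+K).
\]
Here we used that $\se-\se(H[R])\le\Delta(\sv-|R|)$, and that all entries of $(p+K)/p$ are at least $1$. Only one partition has $|R|=\sv$, and $nq\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We show that
\begin{equation}\label{eq:both}
e^{-(c(H,\delta)+o(1))n^2qL}\le\PP(Y\ge1+\delta)\le\PP(X\ge1+\delta)\le e^{-(c(H,\delta)-o(1))n^2qL}.
\end{equation}
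Both assertions follow from this, because $X_H/\EE X_H=Y/\EE Y$, $\EE Y\to1$, and $c(H,\cdot)$ is continuous.

\medskip\noindent\emph{The lower bound.}
Fix $\eta>0$, and take $K$ from Lemma~\ref{lem:plant} with $\delta+2\eta$ in place of $\delta$. For large $n$, we have $\EE[Y\mid K\subseteq\bG]\ge1+\delta+\eta$. Since $Y\le p^{-\se}$, it follows that $\PP(Y\ge1+\delta\mid K\subseteq\bG)\ge\eta p^{\se}$. Thus $\PP(Y\ge1+\delta)\ge\eta p^{\se+\se(K)}$. As $\eta$ is arbitrary, this gives the first inequality in \eqref{eq:both}.

\medskip\noindent\emph{Reduction to seeds.}
Fix $0<\delta'<\delta$ and a large constant $C_1$, and let $\ell:=\lceil C_1n^2qL\rceil$. Following \cite{HMS}, call a digraph $K$ on $[n]$ a \emph{seed} if $\se(K)\le\ell\se$ and $t_p(H,p+K)\ge1+\delta'$. Let $\mathcal B$ be the event that $\bG$ contains a seed.

Expand $X^\ell$ as a sum over tuples $(\phi_1,\dots,\phi_\ell)$ of maps that send no edge to a loop. Let $K_j$ be the union of the images of $\sE(H)$ under $\phi_1,\dots,\phi_j$, with $K_0=\emptyset$. Outside $\mathcal B$, a tuple can contribute only if none of $K_0,\dots,K_{\ell-1}$ is a seed. Writing $\sum^*$ for the sum over such tuples, we get
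\[
\EE[X^\ell\one_{\mathcal B^c}]\le(n^{\sv}p^{\se})^{-\ell}\,{\sum}^{*}\ \prod_{j=1}^\ell\PP(K_j\subseteq\bG\mid K_{j-1}\subseteq\bG).
\]
Sum over $\phi_\ell,\phi_{\ell-1},\dots,\phi_1$ in this order. By Lemma~\ref{lem:conditional}, each normalized sum is at most $1+\delta'+o(1)$. If $C_1$ is large enough, Markov's inequality now gives
\begin{equation}\label{eq:noseed}
\PP(X\ge1+\delta,\ \mathcal B^c)\le\Big(\frac{1+\delta'+o(1)}{1+\delta}\Big)^{\ell}\le e^{-c(H,\delta)n^2qL}.
\end{equation}

\medskip\noindent\emph{The probability of a seed.}
Every seed has $\|K\|\le\lambda q$, where $\lambda=O(L)$. Put $\epsilon:=L^{-C_0}$, fix $0<c'<c(H,\delta')$, and let $m:=\lceil c'n^2q\rceil$. Apply Lemma~\ref{lem:prune} and Proposition~\ref{prop:mass} to a seed $K$ that minimizes $\|K_\epsilon\|$. They show that, for large $n$, every seed $K$ has at least $m$ edges in $\Gamma_\epsilon(K)$. On the other hand, Markov's inequality gives
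\[
|\Gamma_\epsilon(K)|\le n^2\Big(\frac{4\lambda q}\epsilon+\frac{(2\lambda q)^2}{\epsilon q}\Big)\le L^{O(1)}m.
\]
The set $\Gamma_\epsilon(K)$ depends only on the degree sequence of $K$. The number of possible degree sequences is at most
\[
\binom{n+\lfloor2\lambda n^2q\rfloor}{n}\le(3+6\lambda nq)^n=e^{o(n^2qL)},
\]
since $\log(nqL)=o(nqL)$. A union bound over the degree sequence and over the $m$-element subsets of $\Gamma_\epsilon(K)$ gives
\[
\PP(\mathcal B)\le e^{o(n^2qL)}\big(L^{O(1)}p\big)^m=e^{-(c'-o(1))n^2qL}.
\]
Add \eqref{eq:noseed}, and let $c'\uparrow c(H,\delta')$ and then $\delta'\uparrow\delta$. This proves the last inequality in \eqref{eq:both}.
\end{proof}

\section{Comparison with the earlier bounds}\label{sec:compare}

\subsection{The constants $F$ and $G$}

We recall the definitions from \cite{Park}. For $S\in\cS$, let $\sv^+(S)$, $\sv^-(S)$ and $\sv^\pm(S)$ count the sources, the sinks and the remaining vertices of $S$. Put
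\[
f_H(x_1,x_2,y_1,y_2):=\sum_{S\in\cS}x_1^{\sv^+(S)}x_2^{\sv^-(S)}\min(x_1,x_2)^{\sv^\pm(S)}\,y_1^{|\sN^+(S)|}y_2^{|\sN^-(S)|}.
\]
Let $a_S$ and $b_S$ be the largest total weights that a maximum fractional matching of $F_S$ can place on the edges leaving $S$ and on the edges entering $S$, respectively. Define $g_H$ in the same way as $f_H$, but with $a_S$ and $b_S$ as the exponents of $y_1$ and $y_2$. Then $F(H,\delta)$ is the infimum of $x_1y_1+x_2y_2$ over $x_i\ge0$ and $y_i\in[0,1]$ subject to $f_H=1+\delta$. The constant $G(H,\delta)$ is defined likewise from $g_H$.

Observe that
\[
h_H^-(0,x,y)=f_H(x,x,1,y),\qquad h_H^-(x_1,x_2,0)=f_H(x_1+x_2,x_1,1,1),
\]
with equal costs on the two sides, and similarly for $h_H^+$. The cases $x_2=0$ and $y=1$ reduce to these. So the degenerate members of our family are among Park's constructions. Whenever $\rho(H,\delta)<F(H,\delta)$, every minimizer in Definition~\ref{def:main} must have $x_1,x_2>0$ and $0<y<1$.

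\begin{example}[Symmetric digraphs]
Let $H$ arise from a connected graph $H_0$ on at least three vertices by replacing each edge with a $2$-cycle. Put $P(x):=\sum_{S\in\cS}x^{|S|}$. Counting edges gives $|\sN^+(R)|=|\sN^-(R)|\ge|R|$, so $h_H^\pm(x_1,x_2,y)\le P(x_1+x_2y)$. The cost is at least $2(x_1+x_2y)$, and both bounds are attained at $x_2=0$. Hence $\rho(H,\delta)=2\theta$, where $\theta>0$ solves $P(\theta)=1+\delta$. The $2$-cycles of $\bG$ form a copy of $G(n,p^2)$, so in this case Theorem~\ref{thm:tail} agrees with the known undirected rate for $H_0$ \cite{BGLZ,HMS,BB,BK}.
\end{example}

\subsection{A path for which both bounds are strict}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Take the path $t_0,s_1,t_1,\dots,s_{10},t_{10}$. Orient four of its edges as
\[
t_0\to s_1,\qquad t_1\to s_1,\qquad t_2\to s_2,\qquad t_2\to s_3,
\]
and direct every other edge away from its endpoint $s_i$. This digraph $H$ is irregular with $\Delta=2$, so $c(H,\delta)=\rho(H,\delta)$. The unique largest member of $\cS$ is $S_0:=\{s_1,\dots,s_{10}\}$. It has seven sources, one sink and two other vertices.

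\medskip\noindent\emph{The true constant.}
Let $p^\pm$ denote the terms of $h_H^\pm$ with $S=S_0$. Let $\mu$ be the maximum of $\max(p^+,p^-)$ over the compact set of parameters with $2x_1+(1+y)x_2=10$. The polynomials $p^\pm$ are homogeneous of degree $10$ in $(x_1,x_2)$, and all other terms have lower degree. Hence
\[
\rho(H,\delta)=(10+o(1))(\delta/\mu)^{1/10}\qquad\text{as }\delta\to\infty.
\]
We claim that
\begin{equation}\label{eq:mu}
27\cdot7^7<\mu<4\cdot8^8.
\end{equation}
Write $x:=x_1+x_2$ and $w:=x_1+x_2y$, so that $x+w=10$ and $w\le x$. Then
\[
p^-=x^7\,(x_1+x_2y^2)\,\big(xw-(1-y)x_1x_2\big).
\]
At $(x_1,x_2,y)=(1,7,1/7)$, this equals $10\cdot8^8/7>2.3\cdot10^7>27\cdot7^7$.

For the upper bound, note that $p^-\le x^8w^2\le4\cdot8^8$. Equality in the second step requires $x=8$ and $w=2$, and hence $x_2>0$ and $y<1$. Equality in the first step then requires $y=0$ and $x_1=0$, which contradicts $w=2$. Finally, $s_2,s_3,\dots,s_{10}$ have the distinct out-neighbors $t_1,t_3,\dots,t_{10}$, so $p^+\le xw^9\le5^{10}<4\cdot8^8$. This proves \eqref{eq:mu}.

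\medskip\noindent\emph{The constant $F$.}
We now use the variables of $f_H$, and put $z:=x_1y_1+x_2y_2$. Given $S\in\cS$, match each of its vertices to the next vertex along the path. If $i$ of these edges leave $S$ and $j$ enter it, the term of $S$ in $f_H$ is at most $(x_1y_1)^i(x_2y_2)^j\le z^{|S|}$. The term of $S_0$ is
\[
x_1^7x_2\min(x_1,x_2)^2y_1^9y_2^3\le(x_1y_1)^7(x_2y_2)^3\le27\cdot7^7(z/10)^{10}.
\]
Therefore $F(H,\delta)\ge(10-o(1))\big(\delta/(27\cdot7^7)\big)^{1/10}$.

\medskip\noindent\emph{The constant $G$.}
Every edge entering $S_0$ meets $s_1$ or $t_2$, so $b_{S_0}\le2$. The point $(8r,8r,1,1/4)$ has cost $10r$, and at this point $g_H\ge1+4\cdot8^8r^{10}$. By continuity in $r$, we get $G(H,\delta)\le10\big(\delta/(4\cdot8^8)\big)^{1/10}$.

\medskip
Together with \eqref{eq:mu}, these three estimates prove the proposition.
\end{proof}

\end{document}
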